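# Krylov subspace likelihoods for large spatial data: Sharp iteration counts and estimation with a fixed number of steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian log-likelihood of $N$ spatial observations can be approximated by $l$ conjugate gradient steps on the data and $m$ Lanczos steps on each of $N_v$ random probes. Liu et al. (2022) showed that, for a bounded condition number $\kappa_0$, some local maximizer is root-$N$ consistent when $l$ and $m$ are of order $\log N$. We work in exact arithmetic, under smoothness and identifiability conditions that do not bound $\kappa_0$. We prove that every global maximizer is asymptotically normal once $\min(l,m)\ge c\sqrt{\kappa_0}\log N$ with $c>1/4$, and that no constant below $1/4$ works for all models. We then remove the factor $\log N$. Given an interval $[a,b]$ containing the spectrum, we replace the inverse and the logarithm by a matched pair of polynomials. For fixed $b/a$ and every fixed $l\ge1$, the asymptotic covariance is at most $(1+1/N_v)/(1-\epsilon_l^2)$ times the inverse Fisher information, where $\epsilon_l<1$ is the error of an explicit Chebyshev approximation problem. The factor $1/(1-\epsilon_l^2)$ is exactly minimax among estimators that see the data only through its norm and its $l$-step Lanczos matrices.

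**KEYWORDS**

asymptotic efficiency, Bregman divergence, conjugate gradient, Lanczos quadrature, spatial statistics

## 1 | INTRODUCTION

Spatial datasets with millions of observations are now routine, and Gaussian models remain the usual description of their dependence. Maximum likelihood estimates the covariance parameters efficiently under increasing domain conditions (Mardia & Marshall, 1984), but each Cholesky factorization costs $O(N^3)$ operations. This paper asks how many Krylov steps are needed to retain that statistical accuracy.

One group of scalable methods simplifies the model, by low-rank structure (Banerjee et al., 2008), tapering (Kaufman et al., 2008) or conditioning on neighbors (Vecchia, 1988). Another keeps the model and uses cheaper unbiased estimating equations (Sun & Stein, 2016). For example, the inversion-free estimator of Anitescu et al. (2017) is consistent and asymptotically normal (Keshavarz et al., 2016), although it is generally inefficient.

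Krylov methods approximate the likelihood or its gradient through matrix-vector products and the trace estimator of Hutchinson (1990). Assuming exact linear solves, Stein et al. (2013) bounded the variance inflation of a stochastic score by $1+(\kappa_0+1)^2/(4\kappa_0N_v)$, and by $1+1/N_v$ when a matrix square root is available. Ubaru et al. (2017) and Cortinovis and Kressner (2022) bounded the error of the Lanczos log-determinant, and Buser et al. (2026) gave bounds that are uniform in the parameter. Potapczynski et al. (2021) described the bias caused by early stopping and traded it for variance through random truncation.

The closest result is Theorem 2 of Liu et al. (2022). For bounded $\kappa_0$ and $\rho=(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$, it provides a local maximizer of the Krylov likelihood with error
$$O_p\big(\max\{\rho^{l/2},\rho^m,N^{-1/2}\}\big).\tag{1}$$
It gives no limiting distribution, and the root-$N$ rate follows from it only when $l$ and $m$ grow like $\log N$.

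We strengthen this theorem in two ways, under conditions (B1)–(B3) below. First, for the same criterion, we treat all global maximizers, allow $\kappa_0$ to diverge, prove asymptotic normality, and find the best universal constant in the iteration count. Second, when a spectral interval is known, we modify the criterion so that both truncation terms in (1) disappear. The number of steps then affects only the variance, and we determine the best possible worst-case variance for estimators based on $l$-step Lanczos matrices.

Section 2 states the results. Section 3 discusses computation, Section 4 gives ill-conditioned examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 | METHODOLOGY

At stage $n$ we observe $y\sim N(0,\Gamma(\theta_0))$ in $\mathbb R^N$, where $N=N_n$. The parameter set $\Theta\subset\mathbb R^q$ is compact and convex. The true value $\theta_0$ may vary with $n$ within a compact subset of its interior. We write $\Gamma=\Gamma(\theta)$ and $\Gamma_0=\Gamma(\theta_0)$.

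The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. The matrix $\operatorname{off}A$ is $A$ with its diagonal set to zero. With $\partial_u$ the derivative in the direction $u\in\mathbb R^q$, put
$$H_u(\theta)=\Gamma^{-1/2}(\partial_u\Gamma)\Gamma^{-1/2},\qquad H_{uv}(\theta)=\Gamma^{-1/2}(\partial_u\partial_v\Gamma)\Gamma^{-1/2}.$$
The Fisher information $\mathcal I_n$ at $\theta_0$ defines the norm
$$|u|_n^2=u^\top\mathcal I_nu=\tfrac12\|H_u(\theta_0)\|_F^2 .$$
Let $\delta_n=\lambda_{\min}(\mathcal I_n)^{-1/2}$, so that $\|u\|\le\delta_n|u|_n$. Let $D_n(\theta)=\mathrm{KL}\{N(0,\Gamma_0)\,\|\,N(0,\Gamma)\}$ be the Kullback–Leibler divergence.

### 2.1 | Conjugate gradient and stochastic Lanczos approximation

Let $T_k(A,v)$ be the tridiagonal matrix produced by $k$ Lanczos steps on $A$ from $v$, in exact arithmetic. The run stops early if the Krylov subspace becomes invariant. The associated Gauss rule is
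$$\mathcal G_k(h;A,v)=\|v\|^2e_1^\top h\{T_k(A,v)\}e_1 .$$
The $l$th conjugate gradient iterate $z_l$ for $\Gamma z=y$ satisfies $y^\top z_l=\mathcal G_l(x^{-1};\Gamma,y)$. Up to a constant, the criterion of Liu et al. (2022) is therefore
$$\tilde\ell(\theta)=-\frac12\mathcal G_l(x^{-1};\Gamma,y)-\frac1{2N_v}\sum_{i=1}^{N_v}\mathcal G_m(\log x;\Gamma,\chi_i).\tag{2}$$
The $\chi_i$ are independent Rademacher vectors, independent of $y$ and shared by all $\theta$.

Let $\kappa_0$ be the largest condition number of $\Gamma(\theta)$ over $\Theta$. Write $\rho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\rho=\rho(\kappa_0)$. The numbers $l,m,N_v,\kappa_0$ are deterministic and may depend on $n$. A *maximizer* of a criterion means an estimator at which the criterion is within $o_p(1)$ of its supremum over $\Theta$.

We assume that, for a constant $K$ and all $n$, $\theta\in\Theta$ and $u,v\in\mathbb R^q$:

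**(B1)** $\Gamma(\theta)$ is positive definite and twice continuously differentiable, and $\|H_u(\theta)\|\le K\|u\|$.

**(B2)** $\delta_n\to0$, $\|H_u(\theta)\|_F\le K|u|_n$, and $\|H_{uv}(\theta)\|_F\le K\delta_n|u|_n|v|_n$.

**(B3)** $D_n(\theta)\ge K^{-1}|\theta-\theta_0|_n^2$.

Conditions (B1) and (B2) measure the derivatives of $\Gamma$ relative to $\Gamma$ itself, so they leave its eigenvalues free. They also allow different parameters to be estimated at different rates. Condition (B3) expresses identifiability. Assumptions (A1), (A2) and (A4) of Liu et al. (2022), read uniformly near $\theta_0$, imply all three on a fixed ball around $\theta_0$; see Appendix A.6. Their bound (A5) on the condition number is not needed.

**Theorem 1.** *Under (B1)–(B3), every maximizer $\hat\theta$ of (2) satisfies*
$$|\hat\theta-\theta_0|_n=O_p\big(1+N^{1/2}\rho^{l}+N^{1/2}\kappa_0^{1/4}m^{-1/2}\rho^{m}\big).$$
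*If the last two terms tend to zero, then $\Sigma_n^{-1/2}(\hat\theta-\theta_0)\to N(0,I)$ in distribution, where*
$$\Sigma_n=\mathcal I_n^{-1}(\mathcal I_n+N_v^{-1}\mathcal J_n)\mathcal I_n^{-1}\preceq(1+N_v^{-1})\mathcal I_n^{-1},\qquad u^\top\mathcal J_nu=\tfrac12\|\operatorname{off}\partial_u\log\Gamma(\theta_0)\|_F^2 .$$
*In particular, this holds if $\min(l,m)\ge c\sqrt{\kappa_0}\log N$ for a constant $c>1/4$.*

For $\mathcal I_n\asymp N$ and bounded $\kappa_0$, the error is $O_p(N^{-1/2}+\rho^l+m^{-1/2}\rho^m)$. The doubled exponent of the first truncation term in (1) comes from the squared form of the classical conjugate gradient bound. The factor $1+1/N_v$ appears for the untruncated score in Lemma 3 of Liu et al. (2022). The next result shows that the iteration count cannot be reduced in general.

**Theorem 2.** *(a) Let $\Gamma(\theta)=\theta\Lambda$, where $\Lambda$ is tridiagonal with diagonal entries $1+\varrho^2$ and off-diagonal entries $-\varrho$, for a fixed $\varrho\in(0,1)$. Let $l=o(N^{1/2})$. For any $m$ and $N_v$, with probability tending to one, the only local maximizer of (2) on $(0,\infty)$ satisfies*
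$$\hat\theta\le\hat\theta_{\rm MLE}-\tfrac14\theta_0(1-\varrho^2)^3\varrho^{2l}.$$

*(b) For every $c\in(0,1/4)$ there are constants $\bar\kappa$, $k_0$ and $\gamma>0$ with the following property. For any sequences with $k_0\le\min(l,m)\le c\sqrt{\bar\kappa}\log N$, there are one-parameter models satisfying (B1)–(B3), $\mathcal I_n\asymp N$ and $\kappa_0\le\bar\kappa$, in which every maximizer of (2) has $|\hat\theta-\theta_0|\ge N^{-1/2+\gamma}$ with probability tending to one.*

By part (a), even a stationary moving average model needs $l$ of order $\log N$ for root-$N$ consistency. By part (b), the constant $1/4$ in Theorem 1 is sharp. Removing the logarithm therefore requires a different criterion.

### 2.2 | Matched polynomial approximation

The Gaussian score is unbiased because $f(x)=1/x$ and $g(x)=\log x$ satisfy $g'(x)=-xf'(x)$. Separate truncation of the two terms of (2) destroys this relation. We keep it exact. For a continuously differentiable weight $w$ on $(0,\infty)$, choose $f$ and $g$ with
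$$f'(x)=-w(x)/x^2,\qquad g'(x)=w(x)/x,$$
and define
$$\ell_w(\theta)=-\frac12y^\top f(\Gamma)y-\frac1{2N_v}\sum_{i=1}^{N_v}\chi_i^\top g(\Gamma)\chi_i .\tag{3}$$
The weight $w\equiv1$ gives the untruncated version $\ell_1$ of (2).

The expected contrast of (3) is a matrix Bregman divergence. Such divergences are well known (Dhillon & Tropp, 2007) and have been used for covariance estimation (Zwiernik, 2023). The weight $w(x)\propto x^2$ gives a randomized form of the criterion of Anitescu et al. (2017). Our proposal is to take $w$ close to one within the class
$$\mathcal W_l=\{x^2r(x): r\text{ is a polynomial of degree at most }2l-2\}.$$
Then $f$ and $g$ are polynomials of degrees at most $2l-1$ and $2l$. A $k$-point Gauss rule is exact through degree $2k-1$. Hence (3) is obtained *exactly* from (2) by taking $m=l+1$ and replacing $(x^{-1},\log x)$ with $(f,g)$.

The choice of $w$ uses a spectral interval, which may depend on $n$.

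**(B4)** The eigenvalues of every $\Gamma(\theta)$ lie in a known interval $[a,b]$, where $0<a<b$.

Put
$$\kappa=\frac ba,\quad \epsilon=\max_{[a,b]}|1-w|,\quad L=\max_{[a,b]}|xw'(x)|,\quad \epsilon_l(\kappa)=\min_{w\in\mathcal W_l}\max_{[a,b]}|1-w| .$$
To describe the limiting covariance, write $h[x,x']$ for a divided difference, with $h[x,x]=h'(x)$, and let
$$\phi(x,x')=-xx'f[x,x'],\qquad\psi(x,x')=\sqrt{xx'}\,g[x,x'].$$
For a spectral decomposition $\Gamma(\theta)=\sum_i\lambda_iE_i$, let $\phi_\theta(H)=\sum_{i,j}\phi(\lambda_i,\lambda_j)E_iHE_j$, and define $\psi_\theta(H)$ likewise. With all terms evaluated at $\theta_0$, define symmetric matrices $S_n$ and $V_n$ by
$$u^\top S_nv=\tfrac12\operatorname{tr}\{\phi_{\theta_0}(H_u)H_v\},\qquad u^\top V_nu=\tfrac12\|\phi_{\theta_0}(H_u)\|_F^2+\tfrac1{2N_v}\|\operatorname{off}\psi_{\theta_0}(H_u)\|_F^2 .$$
Set $\Sigma_n=S_n^{-1}V_nS_n^{-1}$. For $w\equiv1$ this is the matrix in Theorem 1.

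**Theorem 3.** *Assume (B1)–(B4), and let $w=w_n\in\mathcal W_l$ be deterministic with $\limsup\epsilon<1$. Then every maximizer of (3) satisfies $|\hat\theta-\theta_0|_n=O_p(1)$. If also $\delta_nL\to0$, then $\Sigma_n^{-1/2}(\hat\theta-\theta_0)\to N(0,I)$ in distribution, and*
$$\mathcal I_n^{-1}\preceq\Sigma_n\preceq\frac{1+1/N_v}{1-\epsilon^2}\,\mathcal I_n^{-1}.\tag{4}$$
*Both conditions on $w$ hold in the following cases.*

*(a) The numbers $\kappa$ and $l\ge1$ are fixed, and $w$ attains $\epsilon=\epsilon_l(\kappa)$.*

*(b) The sequence $\kappa$ is arbitrary, $s=l\sqrt{8/\kappa}\ge6$, and $w$ is the explicit weight (6) below. Then $\epsilon\le30se^{-s}$.*

When $\mathcal I_n\asymp N$, part (a) gives root-$N$ consistency for every fixed number of steps. Part (b) gives full asymptotic efficiency whenever $l/\sqrt\kappa$ and $N_v$ diverge, however slowly and however fast $\kappa$ grows.

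For the converse, call an estimator an *$l$-step estimator* if it is a function of $\|y\|$, of the matrices $\{T_l(\Gamma(\theta),y):\theta\in\Theta\}$, and of randomization independent of $y$. Computations that do not involve $y$, such as exact determinants, are unrestricted. This class contains the estimators computed from (2), and from (3) with $w\in\mathcal W_l$.

**Theorem 4.** *Fix $l\ge1$, $0<a<b$ and $\eta>0$. There is a one-parameter model satisfying (B1)–(B4), with information $\mathcal I_n\asymp N$ at $\theta=0$, in which every sequence of $l$-step estimators satisfies*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le M/\sqrt N}\mathbb E_\theta\min\{\mathcal I_n(\hat\theta-\theta)^2,M\}\ge\frac1{1-\epsilon_l(\kappa)^2}-\eta .\tag{5}$$

Theorem 3 allows the true value to move with $n$, so part (a) bounds the same risk by $(1+1/N_v)/\{1-\epsilon_l(\kappa)^2\}$. The best worst-case efficiency of $l$-step estimators is thus exactly $1-\epsilon_l(\kappa)^2$, and (3) attains it as $N_v\to\infty$.

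### 2.3 | Extension to spatial linear regression

Now let $y\sim N(X\beta_0,\Gamma_0)$, where $X$ is deterministic with a fixed number $p$ of columns.

**Theorem 5.** *If $\|\Gamma_0^{-1/2}X(\tilde\beta-\beta_0)\|=O_p(1)$, then Theorems 1 and 3 hold, under their respective assumptions, with $y-X\tilde\beta$ in place of $y$.*

For ordinary least squares, the expected square of this norm is at most $p\kappa_0$. When $\kappa_0$ is bounded, no further condition on $X$ is needed.

## 3 | COMPUTATIONAL ASPECTS

### 3.1 | Choice of the weight

The optimal weight solves a linear Chebyshev approximation problem that does not involve the data. A closed-form alternative is as follows. Let $\mathcal T_j$ be the Chebyshev polynomial of the first kind, and put
$$z(x)=\frac{2b+a-2x}{2b-a},\quad R_j(x)=\frac{\mathcal T_j\{z(x)\}}{\mathcal T_j\{z(0)\}},\quad \tau=-\log\rho(2\kappa),\quad d_j=j\tanh(j\tau).$$
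With $j=2l-\lceil\sqrt{\kappa/2}\rceil$, define
$$R=\frac{d_{2l}R_j-d_jR_{2l}}{d_{2l}-d_j},\qquad w(x)=1-\frac1{\log2}\int_1^2R(tx)\frac{dt}t .\tag{6}$$
The averaging keeps $L$ bounded as $\kappa$ grows.

### 3.2 | Computational complexity

One evaluation of (3) uses $l+N_v(l+1)$ products with $\Gamma$. By Theorem 3(b), a variance inflation of at most $1+\eta$, for $0<\eta\le1/2$, is obtained with $N_v=O(1/\eta)$ and $l=O\{\sqrt\kappa\log(1/\eta)\}$. For bounded $\kappa$ and fixed $\eta$, an evaluation costs $O(N^2)$ for dense matrices and $O(N)$ for matrices with $O(N)$ nonzero entries. The corresponding costs in Liu et al. (2022) are $O(N^2\log N)$ and $O(N\log N)$. Under (B1), the tightest interval in (B4) has $\kappa=O(\kappa_0)$, by (7) below.

## 4 | EXAMPLES

**Variance components.** Let $\Gamma=\sum_j\theta_j\Lambda_j$, where the $\Lambda_j$ are positive semidefinite with a positive definite sum, and let $\Theta$ be a box in $(0,\infty)^q$. Then $\pm\partial_u\Gamma\preceq C\|u\|\Gamma$, $H_{uv}=0$, and all the matrices $\Gamma(\theta)$ are comparable. Together with (16) below, this gives (B1)–(B3) whenever $\delta_n\to0$. For instance, a partial sill and a nugget with known correlation function are covered on a bounded domain, provided the smallest eigenvalue of their information matrix diverges.

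**Clustered Matérn designs.** Fix the smoothness, and let the variance and range vary in a box in $(0,\infty)^2$. The first two parameter derivatives of the spectral density are bounded by a multiple of the density. Hence $\|H_u\|\le C\|u\|$ and $\|H_{uv}\|\le C\|u\|\|v\|$ for any distinct sites. Suppose that some subset of the sites has information at least $cNI$ and divergence at least $cN\|\theta-\theta_0\|^2$. Both quantities increase when observations are added, so (B1)–(B3) hold for the full design. The other sites may be arbitrarily close together, which makes $\kappa_0$ arbitrarily large.

## 5 | CONCLUSION

Under (B1)–(B3), the worst-case threshold for the usual Krylov likelihood is $\tfrac14\sqrt{\kappa_0}\log N$ steps. With a known spectral interval, matching the two matrix functions removes the factor $\log N$.

The constant $1/4$ is sharp as a constant valid for all $\kappa_0$; we do not determine the threshold at each fixed $\kappa_0$. Theorem 4 does not cover methods that use the Lanczos vectors or a preconditioner. We have not studied rounding errors, the number of optimizer iterations, or finite-sample performance.

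## REFERENCES

Aleksandrov, A. B., & Peller, V. V. (2010). Operator Hölder–Zygmund functions. *Advances in Mathematics*, 224, 910–966.

Anitescu, M., Chen, J., & Stein, M. L. (2017). An inversion-free estimating equations approach for Gaussian process models. *Journal of Computational and Graphical Statistics*, 26, 98–107.

Banerjee, S., Gelfand, A. E., Finley, A. O., & Sang, H. (2008). Gaussian predictive process models for large spatial data sets. *Journal of the Royal Statistical Society B*, 70, 825–848.

Bhatia, R. (1997). *Matrix analysis*. Springer.

Buser, E., Chung, J., Díaz, H., & Saibaba, A. K. (2026). A majorization-minimization with Monte Carlo approach for hyperparameter estimation. arXiv:2605.13620.

Cheney, E. W. (1966). *Introduction to approximation theory*. McGraw-Hill.

Cortinovis, A., & Kressner, D. (2022). On randomized trace estimates for indefinite matrices with an application to determinants. *Foundations of Computational Mathematics*, 22, 875–903.

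de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75, 261–277.

Dhillon, I. S., & Tropp, J. A. (2007). Matrix nearness problems with Bregman divergences. *SIAM Journal on Matrix Analysis and Applications*, 29, 1120–1146.

Golub, G. H., & Meurant, G. (2010). *Matrices, moments and quadrature with applications*. Princeton University Press.

Hutchinson, M. F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 19, 433–450.

Kaufman, C. G., Schervish, M. J., & Nychka, D. W. (2008). Covariance tapering for likelihood-based estimation in large spatial data sets. *Journal of the American Statistical Association*, 103, 1545–1555.

Keshavarz, H., Scott, C., & Nguyen, X. (2016). On the consistency of inversion-free parameter estimation for Gaussian random fields. *Journal of Multivariate Analysis*, 150, 245–266.

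Liu, J., Chu, T., Zhu, J., & Wang, H. (2022). Large spatial data modeling and analysis: A Krylov subspace approach. *Scandinavian Journal of Statistics*, 49, 1115–1143.

Mardia, K. V., & Marshall, R. J. (1984). Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika*, 71, 135–146.

Marshall, A. W., & Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae*, 40, 89–93.

O'Leary, D. P., Strakoš, Z., & Tichý, P. (2007). On sensitivity of Gauss–Christoffel quadrature. *Numerische Mathematik*, 107, 147–174.

Potapczynski, A., Wu, L., Biderman, D., Pleiss, G., & Cunningham, J. P. (2021). Bias-free scalable Gaussian processes via randomized truncations. arXiv:2102.06695.

Potapov, D., & Sukochev, F. (2011). Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Mathematica*, 207, 375–389.

Stein, M. L., Chen, J., & Anitescu, M. (2013). Stochastic approximation of score functions for Gaussian processes. *Annals of Applied Statistics*, 7, 1162–1191.

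Sun, Y., & Stein, M. L. (2016). Statistically and computationally efficient estimating equations for large spatial datasets. *Journal of Computational and Graphical Statistics*, 25, 187–208.

Ubaru, S., Chen, J., & Saad, Y. (2017). Fast estimation of tr(f(A)) via stochastic Lanczos quadrature. *SIAM Journal on Matrix Analysis and Applications*, 38, 1075–1099.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society B*, 50, 297–312.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, 5, 302–305.

Zwiernik, P. (2023). Entropic covariance models. arXiv:2306.03590.

## APPENDIX. TECHNICAL DETAILS

Throughout, $n$ is large, $C$ denotes constants independent of $n$, and $y=\Gamma_0^{1/2}\xi$ with $\xi\sim N(0,I)$. We use the following facts about symmetric matrices. Their constants do not depend on the dimension.

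**(F1)** If $h$ is continuously differentiable and $A=\sum_i\lambda_iE_i$, the derivative of $h(A)$ in the direction $H$ is $\sum_{i,j}h[\lambda_i,\lambda_j]E_iHE_j$ (Bhatia, 1997, Section V.3).

**(F2)** If $h$ is $M$-Lipschitz on $\mathbb R$, then $\|h(A)-h(A')\|_4\le CM\|A-A'\|_4$, where $\|A\|_4^4=\operatorname{tr}A^4$ (Potapov & Sukochev, 2011).

**(F3)** If $|h(s)-h(t)|\le M|s-t|^{1/2}$ on $\mathbb R$, then $\|h(A)-h(A')\|\le CM\|A-A'\|^{1/2}$ (Aleksandrov & Peller, 2010).

**(F4)** Let $\zeta$ be a standard normal or Rademacher vector. The $L^k$ norm of $\zeta^\top A\zeta-\operatorname{tr}A$ is at most $C_k\|A\|_F$ (Whittle, 1960). The standardized form is asymptotically normal if $\|A\|^2/\operatorname{Var}(\zeta^\top A\zeta)\to0$. This is Lyapunov's theorem in the normal case, and Theorem 5.2 of de Jong (1987), applied to $\operatorname{off}A$, in the Rademacher case.

**(F5)** For positive definite $A$ with condition number $\kappa(A)$,
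$$\mathcal E_k(A,v):=v^\top A^{-1}v-\mathcal G_k(x^{-1};A,v)=\min_{\deg R\le k,\ R(0)=1}v^\top A^{-1}R(A)^2v\le4\rho\{\kappa(A)\}^{2k}v^\top A^{-1}v .$$
Moreover, $T_k(A+tI,v)=T_k(A,v)+tI$, and $T_k(A,v)$ is determined by the moments $v^\top A^jv$, $0\le j\le2k-1$ (Golub & Meurant, 2010).

By (B1), $|\partial_u\log(x^\top\Gamma x)|\le K\|u\|$ for $x\ne0$. Integrating, and using operator monotonicity of the logarithm, we obtain
$$\Gamma(\theta)\preceq e^{K\|\theta-\theta'\|}\Gamma(\theta'),\qquad\|\log\Gamma(\theta)-\log\Gamma(\theta')\|\le K\|\theta-\theta'\|.\tag{7}$$
In particular, $\|\Gamma(\theta)^{-1/2}\Gamma(\theta')^{1/2}\|\le C$ on $\Theta\times\Theta$.

### A.1 Proof of Theorem 1

Lemmas 1–4 assume (B1)–(B4) and concern any continuously differentiable weights with $\limsup\epsilon<1$. For $w\equiv1$ we have $\epsilon=L=0$ on every interval, so (B4) is then no restriction. Write $\Gamma_0=\sum_i\alpha_iE_i$ and $\Gamma=\sum_j\beta_jF_j$ with rank-one projections. The numbers $c_{ij}=\operatorname{tr}(E_iF_j)$ are nonnegative and have unit row and column sums.

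**Lemma 1.** *We have $\mathbb E\ell_w(\theta_0)-\mathbb E\ell_w(\theta)\ge(1-\epsilon)D_n(\theta)$. On $[a,b]^2$, $|\phi-1|\le\epsilon$ and $0<\psi\le1+\epsilon$. Moreover, (4) holds.*

*Proof.* Expanding the traces gives
$$\mathbb E\ell_w(\theta_0)-\mathbb E\ell_w(\theta)=\frac12\sum_{i,j}c_{ij}\big[\alpha_i\{f(\beta_j)-f(\alpha_i)\}+g(\beta_j)-g(\alpha_i)\big]=\frac12\sum_{i,j}c_{ij}\int_{\alpha_i}^{\beta_j}w(t)\frac{t-\alpha_i}{t^2}dt .$$
Whatever the order of its endpoints, each integral is at least $1-\epsilon$ times its value for $w\equiv1$. For that weight the expression equals $D_n(\theta)$. This proves the first claim.

For $x<x'$, let $\nu$ be the probability measure on $[x,x']$ with density $xx'/\{(x'-x)t^2\}$. Then $\phi=\int w\,d\nu$. Jensen's inequality gives $\phi^2\le\int w^2d\nu$ and
$$\psi^2=xx'\Big\{\frac1{x'-x}\int_x^{x'}\frac{w(t)}tdt\Big\}^2\le\int w^2d\nu .$$
The bounds on $\phi$ and $\psi$ follow. Put $c=1-\epsilon^2$. Since $w^2\le2w-c$, we also have $\max(\phi^2,\psi^2)\le2\phi-c$. These inequalities extend to $x=x'$ by continuity.

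Applying the last inequality entrywise in an eigenbasis of $\Gamma_0$ yields
$$V_n\preceq(1+1/N_v)(2S_n-c\mathcal I_n).$$
As in the proof of the matrix Kantorovich inequality (Marshall & Olkin, 1990), expanding $(S_n-c\mathcal I_n)\mathcal I_n^{-1}(S_n-c\mathcal I_n)\succeq0$ gives $2S_n-c\mathcal I_n\preceq c^{-1}S_n\mathcal I_n^{-1}S_n$. Since $S_n\succeq(1-\epsilon)\mathcal I_n$ is invertible, the upper bound in (4) follows. For the lower bound, the Cauchy–Schwarz inequality gives $(u^\top S_nv)^2\le(u^\top V_nu)|v|_n^2$; take $v=\mathcal I_n^{-1}S_nu$. ∎

**Lemma 2.** *For $k\in\{\phi,\psi\}$, $\theta\in\Theta$ and any matrix $H$,*
$$\|k_\theta(H_u(\theta))\|\le C\delta_n^{1/2}|u|_n,\qquad\|k_\theta(H)-k_{\theta_0}(H)\|_F\le C\{(1+L)\|\theta-\theta_0\|\}^{1/2}\|H\|_F .$$

*Proof.* The functions $F(s)=f(1/s)$ on $[1/b,1/a]$ and $G(s)=g(e^s)$ on $[\log a,\log b]$ have derivatives $w(1/s)$ and $w(e^s)$. Extend them linearly to continuously differentiable $2$-Lipschitz functions on $\mathbb R$. With $A=\partial_u\log\Gamma$, (F1) gives
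$$\phi_\theta(H_u)=\frac d{dt}F(\Gamma^{-1}+tH_u)\Big|_{t=0},\qquad\psi_\theta(H_u)=\frac d{dt}G(\log\Gamma+tA)\Big|_{t=0}.$$
By (7), $\|A\|\le K\|u\|$. By Lemma 1 with $w\equiv1$, $\|A\|_F\le\|H_u\|_F$. The first claim now follows from (F2), (B1), (B2) and the inequalities $\|X\|\le\|X\|_4\le(\|X\|\|X\|_F)^{1/2}$.

For the second claim, put $d=\log(x/x')$. Then
$$\phi=\frac{\int_0^1w(x'e^{td})e^{-td}dt}{\int_0^1e^{-td}dt},\qquad\psi=\frac{d/2}{\sinh(d/2)}\int_0^1w(x'e^{td})dt .$$
The derivative of $\phi$ in $d$ is an average bounded by $L$, minus a covariance between $t\in[0,1]$ and $w\in[0,2]$. Hence $|\partial_d\phi|\le L+1$. Since $|(z/\sinh z)'|\le1$, also $|\partial_d\psi|\le L+1$.

Both kernels are symmetric and take values in $[0,2]$. They are therefore $1/2$-Hölder in the logarithm of either argument, with constant $\{2(L+1)\}^{1/2}$. Extend them as constants beyond the endpoints. Then (F3) and (7) give
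$$\sup_{t\in[a,b]}\|k(\Gamma,t)-k(\Gamma_0,t)\|\le C\{(1+L)\|\theta-\theta_0\|\}^{1/2}.$$
Finally,
$$k_\theta(H)-k_{\theta_0}(H)=\sum_j\{k(\Gamma,\beta_j)-k(\Gamma_0,\beta_j)\}HF_j+\sum_iE_iH\{k(\alpha_i,\Gamma)-k(\alpha_i,\Gamma_0)\}.$$
Within each sum the terms are orthogonal in the Frobenius inner product, which proves the claim. ∎

Let $\Theta_r=\{\theta\in\Theta:|\theta-\theta_0|_n\le r\}$, and for a process $Y$ let
$$\|Y\|_*=\sup_{\theta\in\Theta}\frac{|Y(\theta)-Y(\theta_0)|}{(1+|\theta-\theta_0|_n)^{3/2}} .$$

**Lemma 3.** *Suppose that $Y$ has continuously differentiable paths and that $\partial_uY(\theta)$ has $L^{2q}$ norm at most $\sigma|u|_n$ on $\Theta_r$. Then $\mathbb E\sup_{\Theta_r}|Y(\theta)-Y(\theta_0)|\le C_q\sigma r$. If the hypothesis holds on $\Theta$, then $\mathbb E\|Y\|_*\le C_q\sigma$.*

*Proof.* By convexity, $Y(\theta)-Y(\theta')$ has $L^{2q}$ norm at most $\sigma|\theta-\theta'|_n$. Take $2^{-j}r$-nets of $\Theta_r$ with at most $C2^{jq}$ points, starting from $\{\theta_0\}$, and link each point to a nearest point of the preceding net. The largest increment at level $j$ has expectation at most $(C2^{jq})^{1/(2q)}\sigma2^{1-j}r$. Summing over $j$ proves the first claim. The second follows by applying the first with $r=1,2,4,\dots$ and summing over the resulting shells. ∎

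**Lemma 4.** *If $\ell_w(\hat\theta)\ge\sup_\Theta\ell_w-\eta_n$, then $|\hat\theta-\theta_0|_n\le C\eta_n^{1/2}+O_p(1)$. If $\eta_n=o_p(1)$ and $\delta_nL\to0$, then $\Sigma_n^{-1/2}(\hat\theta-\theta_0)\to N(0,I)$.*

*Proof. Step 1: the rate.* Put $B=\Gamma^{-1/2}\Gamma_0^{1/2}$, $P_u(\theta)=B^\top\phi_\theta(H_u(\theta))B$ and $Q_u(\theta)=\psi_\theta(H_u(\theta))$. By (F1),
$$\partial_u\ell_w(\theta)=\frac12\xi^\top P_u\xi-\frac1{2N_v}\sum_i\chi_i^\top Q_u\chi_i .\tag{8}$$
Lemma 1, (B2) and (7) give $\|P_u\|_F+\|Q_u\|_F\le C|u|_n$ on $\Theta$. By (F4) and Lemma 3, the process $Z=\ell_w-\mathbb E\ell_w$ has $\|Z\|_*=O_p(1)$. With $t=|\hat\theta-\theta_0|_n$, Lemma 1 and (B3) imply
$$(1-\epsilon)K^{-1}t^2\le\eta_n+\|Z\|_*(1+t)^{3/2}.\tag{9}$$
Young's inequality gives $t^2\le C(\eta_n+1+\|Z\|_*^4)$.

*Step 2: a quadratic expansion.* Fix $r$, on which constants may now depend. Let $\theta=\theta_0+v\in\Theta_r$ and $|u|_n\le1$. Taylor's formula for $\Gamma$ and for $\partial_u\Gamma$, with (B2) and (7), gives
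$$\|BB^\top-I+H_v(\theta)\|_F\le C\delta_n,\qquad\|H_u(\theta)-BH_u(\theta_0)B^\top\|_F\le C\delta_n .\tag{10}$$
Since $|s-1|\le|s-1/s|$ for $s>0$,
$$\|B-I\|_F^2=\sum_{i,j}c_{ij}\big(\sqrt{\alpha_i/\beta_j}-1\big)^2\le\|B-B^{-\top}\|_F^2=\|(BB^\top-I)B^{-\top}\|_F^2\le C .$$
Thus $BAB^\top-A$ and $B^\top AB-A$ have Frobenius norm at most $C\|A\|$ for every $A$. Taking $A=H_u(\theta_0)$ and using (10) gives $\|H_u(\theta)-H_u(\theta_0)\|_F\le C\delta_n$. Taking $A=\phi_\theta(H_u(\theta))$ and using both parts of Lemma 2 then shows that
$$\phi_\theta(H_u(\theta))-P_u(\theta_0),\qquad P_u(\theta)-P_u(\theta_0),\qquad Q_u(\theta)-Q_u(\theta_0)$$
all have Frobenius norm at most $C\{(1+L)\delta_n\}^{1/2}=o(1)$.

Because $\phi(x,x)=\psi(x,x)=w(x)$, we have $\operatorname{tr}Q_u=\operatorname{tr}\phi_\theta(H_u)$. Hence (8) and (10) yield, uniformly,
$$\partial_u\mathbb E\ell_w(\theta)=\tfrac12\operatorname{tr}\{\phi_\theta(H_u(\theta))(BB^\top-I)\}=-u^\top S_nv+o(1).$$
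The vector $U_n=\nabla\ell_w(\theta_0)$ has mean zero and covariance $V_n$. By (F4), Lemma 3 applies to $Z(\theta)-v^\top U_n$ with $\sigma=o(1)$. Therefore
$$\sup_{\theta_0+v\in\Theta_r}\big|\ell_w(\theta_0+v)-\ell_w(\theta_0)-v^\top U_n+\tfrac12v^\top S_nv\big|=o_p(1).\tag{11}$$

*Step 3: the limit.* Let $\hat v=\hat\theta-\theta_0$ and $v^*=S_n^{-1}U_n$. Both are $O_p(1)$ in $|\cdot|_n$, by Step 1 and (4). Since $\delta_n\to0$, the point $\theta_0+v^*$ lies in $\Theta$ with probability tending to one. Comparing the two points in (11) gives $(\hat v-v^*)^\top S_n(\hat v-v^*)=o_p(1)$. As $\Sigma_n^{-1}\preceq\mathcal I_n\preceq CS_n$, it follows that $\Sigma_n^{-1/2}(\hat v-v^*)=o_p(1)$.

For a unit vector $e$, write $e^\top\Sigma_n^{-1/2}v^*=u^\top U_n$. Then $u^\top V_nu=1$, so $|u|_n\le1/(1-\epsilon)$. By (8), $u^\top U_n$ is the sum of two independent centered quadratic forms, one in $\xi$ and one in the stacked probes. Their matrices have spectral norms tending to zero, by Lemma 2. Along any subsequence on which the two variances converge, each form either vanishes in probability or is asymptotically normal by (F4). Hence $u^\top U_n\to N(0,1)$, and the Cramér–Wold device completes the proof. ∎

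*Proof of Theorem 1.* The representation $\log x=\int_0^\infty\{(1+t)^{-1}-(x+t)^{-1}\}dt$ and (F5) give
$$2\{\tilde\ell(\theta)-\ell_1(\theta)\}=\mathcal E_l(\Gamma,y)-\frac1{N_v}\sum_i\int_0^\infty\mathcal E_m(\Gamma+tI,\chi_i)\,dt .\tag{12}$$
By (F5) and (7), $0\le\mathcal E_l(\Gamma,y)\le C\rho^{2l}\|\xi\|^2$ uniformly on $\Theta$.

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Gamma$. If they coincide, the integrals vanish. Otherwise substitute $\varrho=\rho\{\kappa(\Gamma+tI)\}$, which satisfies $4\varrho/(1-\varrho)^2=(\lambda_+-\lambda_-)/(\lambda_-+t)$. Each integral is nonnegative and at most
$$4N\int_0^\infty\frac{\varrho^{2m}}{\lambda_-+t}dt\le4N\int_0^\rho\varrho^{2m-1}\frac{1+\varrho}{1-\varrho}d\varrho\le\frac{2N\sqrt{\kappa_0}}m\rho^{2m}.$$
Thus Lemma 4 applies with $w\equiv1$ and
$$\eta_n=o_p(1)+O_p\big(N\rho^{2l}+N\sqrt{\kappa_0}\,m^{-1}\rho^{2m}\big).$$
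The covariance bound is (4) with $\epsilon=0$. The final assertion follows from $\rho\le\exp(-2/\sqrt{\kappa_0})$. ∎

### A.2 Proof of Theorem 2

*Part (a).* The eigenvalues of $\Lambda$ are $\lambda_j=1+\varrho^2-2\varrho\cos t_j$, where $t_j=j\pi/(N+1)$. Express $\xi$ in its eigenbasis. Since $T_k(\theta\Lambda,v)=\theta T_k(\Lambda,v)$, criterion (2) equals, up to a constant,
$$-\frac N2\log\theta-\frac{\theta_0}{2\theta}(\|\xi\|^2-E),\qquad E=\min_{\deg R\le l,\ R(0)=1}\sum_j\xi_j^2R(\lambda_j)^2 .$$
Its only local maximizer is $\hat\theta_{\rm MLE}-\theta_0E/N$.

Write $R(x)=\sum_{k=0}^lc_k\,\mathcal U_k\{(1+\varrho^2-x)/(2\varrho)\}$, with Chebyshev polynomials of the second kind. Multiplying the $j$th summand by $\sin^2t_j\le1$ bounds the sum from below by $\frac{N+1}2c^\top Mc$, where
$$M_{kk'}=\frac2{N+1}\sum_j\xi_j^2\sin\{(k+1)t_j\}\sin\{(k'+1)t_j\}.$$
Here $\mathbb EM=I$ and $\mathbb E\|M-I\|_F^2\le8(l+1)^2/N\to0$. So $M\succeq I/2$ with probability tending to one. At $x=0$ the $k$th basis polynomial lies between $0$ and $\varrho^{-k}/(1-\varrho^2)$. Hence $R(0)=1$ forces $\|c\|^2\ge(1-\varrho^2)^3\varrho^{2l}$, by the Cauchy–Schwarz inequality. This proves (a).

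*Part (b).* The construction uses the sensitivity of Gauss rules to the splitting of an outlying support point, a phenomenon studied by O'Leary et al. (2007).

Choose $\eta>0$ with $2c\sqrt{1+\eta}<1/2$. For $\lambda>1$ put $\varrho=\rho(\lambda)$ and $\bar\kappa=(1+\eta)\lambda+4$. Since $\sqrt{\bar\kappa}\log(1/\varrho)\to2\sqrt{1+\eta}$ as $\lambda\to\infty$, we can fix $\lambda$ with
$$(1+\eta)\varrho^2>1,\qquad c\sqrt{\bar\kappa}\log(1/\varrho)<1/2 .$$
Let $k=\min(l,m)\ge k_0\ge3$ and $d=\varrho^k/k^2$. Then $d\ge N^{-1/2+\gamma}$ for some $\gamma>0$ and all large $N$. Constants below do not depend on $k$ or $k_0$.

Take $\Theta=[-1/2,1/2]$ and $\theta_0=0$. Let $x_1,\dots,x_{k-1}$ be the extreme points of the Chebyshev polynomial of degree $k-2$ on $[1,\lambda]$. Set
$$x_k=(1+\eta)\lambda+2+\theta,\qquad x_{k+1}=x_k+s(\theta),\qquad s(\theta)=\begin{cases}(\theta-d)_+^3,&l\le m,\\(2d-\theta)_+^3,&l>m.\end{cases}$$
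Let $\Gamma(\theta)$ be diagonal. For $i\ne k$ it has $n_i=\lfloor N/(2k)\rfloor$ entries equal to $x_i$, and its remaining $n_k\ge N/2$ entries equal $x_k$. All entries lie in $[1,\bar\kappa]$ and have two bounded continuous derivatives. The $k$th block gives $\mathcal I_n\asymp N$ and (B3), so (B1)–(B3) hold.

If $s(\theta)=0$, there are $k$ distinct eigenvalues and (12) vanishes. If $s(\theta)>0$, there are $k+1$, so any run of more than $k$ steps is exact. In that case let $p_1,\dots,p_{k+1}$ be the Lagrange polynomials of the nodes, and let $\omega_i$ be the squared norm of the $i$th block of $v$. The minimum in (F5) is
$$\mathcal E_k(\Gamma+tI,v)=\Big\{\sum_i(x_i+t)p_i(-t)^2/\omega_i\Big\}^{-1}.$$
For probes, $\omega_i=n_i$. For $y$, Chebyshev's inequality gives $\omega_i\ge n_i/2$ for all $i$ with probability $1-O(k^2/N)$, and we work on this event. Also
$$(1+t/\bar\kappa)^k\le p_i(-t)/p_i(0)\le(1+t)^k .$$
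With $\mathcal A=\{\sum_ip_i(0)^2/n_i\}^{-1}$, it follows that
$$\mathcal E_k(\Gamma,y)\ge\frac{\mathcal A}{2\bar\kappa},\qquad\frac{\mathcal A}{2k\bar\kappa}\le\int_0^\infty\mathcal E_k(\Gamma+tI,\chi_i)\,dt\le\frac{\bar\kappa\mathcal A}{2k-1}.\tag{13}$$

We next bound $\mathcal A$ when $s(\theta)\ge d^3$. The Lagrange polynomials of the first $k-1$ nodes alone alternate in sign at zero. Their absolute values there sum to $\mathcal T_{k-2}\{(\lambda+1)/(\lambda-1)\}\le\varrho^{-k}$. The last two nodes are at distance at least one from the others, so $\sum_{i<k}|p_i(0)|\le\bar\kappa^2\varrho^{-k}$.

The first $k-1$ nodes are invariant under $x\mapsto\lambda+1-x$. Hence, for $x\ge(1+\eta)\lambda+1$,
$$\prod_{j<k}(x-x_j)=\prod_{j<k}(x_j+x-\lambda-1)\ge(1+\eta)^{k-1}\prod_{j<k}x_j .$$
Therefore $|p_k(0)|$ and $|p_{k+1}(0)|$ are at most $\bar\kappa d^{-3}(1+\eta)^{1-k}$. This is at most $C\varrho^{-k}$, because $(1+\eta)\varrho^2>1$. Since $n_i\ge N/(4k)$,
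$$\mathcal A\ge C^{-1}N\varrho^{2k}/k=C^{-1}k^3Nd^2\qquad\text{whenever }s(\theta)\ge d^3 .\tag{14}$$

If $l\le m$, then $s=0$ on $[-d,d]$ and $s(2d)=d^3$. At $2d$ the first term of (12) is at least twice the second, by (13), once $k_0$ is large. If $l>m$, the first term always vanishes, $s\ge d^3$ on $[-d,d]$, and $s(2d)=0$. In both cases (12)–(14) give
$$(\tilde\ell-\ell_1)(2d)-\sup_{|\theta|\le d}(\tilde\ell-\ell_1)(\theta)\ge C^{-1}k^2Nd^2 .\tag{15}$$
On $[-2d,2d]$, the oscillation of $\ell_1$ is at most $CNd^2+O_p(N^{1/2}d)$, by $D_n(\theta)\le CN\theta^2$ and Lemma 3. Now $Nd^2\to\infty$. For large $k_0$, therefore, $\tilde\ell(2d)-\sup_{|\theta|\le d}\tilde\ell(\theta)\ge Nd^2$ with probability tending to one. Every maximizer thus has $|\hat\theta|>d$ with probability tending to one. ∎

### A.3 Proof of Theorem 3

The general assertions are Lemmas 1 and 4. In case (a), the weight $2x^2/(a^2+b^2)$ shows that $\epsilon_l(\kappa)\le(\kappa^2-1)/(\kappa^2+1)<1$. By scaling, $L$ is bounded in terms of $l$ and $\kappa$.

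In case (b), put $h=\lceil\sqrt{\kappa/2}\rceil$ and $j=2l-h$. Then $\sqrt{2\kappa}/2\le h\le\sqrt{2\kappa}$ and $j>0$. Since $z(0)=\cosh\tau$, the derivative $R_i'(0)$ is a fixed multiple of $d_i$ for every $i$. Hence $R(0)=1$ and $R'(0)=0$, so $w\in\mathcal W_l$.

On $[a,2b]$ we have $|R_i|\le2e^{-i\tau}$. Moreover, $d_j/d_{2l}\le j/(2l)$, and $\tau\ge2/\sqrt{2\kappa}$ implies $j\tau\ge s-2$. Consequently, on $[a,2b]$,
$$|R|\le\frac{2l+j}{2l-j}\,2e^{-j\tau}\le\frac{8l}he^{2-s}\le4e^2se^{-s}\le30se^{-s}.$$
Thus $\epsilon\le30se^{-s}<1/2$. Finally, $xw'(x)=\{R(x)-R(2x)\}/\log2$, so $L\le2$. ∎

### A.4 Proof of Theorem 4

Take $[a',b']\subset(a,b)$ and put $\epsilon'=\epsilon_l(b'/a')$. As this interval increases to $[a,b]$, the best approximants have bounded coefficients. Passing to a convergent subsequence shows that $\epsilon'\to\epsilon_l(\kappa)$. It therefore suffices to prove the lower bound $1/(1-\epsilon'^2)$.

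Let $w^*$ be a best approximant on $[a',b']$. By the characterization of best uniform approximation (Cheney, 1966, Chapter 3), there are finitely many points $x_j\in[a',b']$ and probabilities $\mu_j>0$ such that
$$|1-w^*(x_j)|=\epsilon',\qquad\sum_j\mu_j\{1-w^*(x_j)\}w(x_j)=0\quad\text{for all }w\in\mathcal W_l .$$
So $w^*$ is the projection of the constant one onto $\mathcal W_l$ in $L^2(\mu)$, and
$$\sup_{w\in\mathcal W_l}\frac{\{\sum_j\mu_jw(x_j)\}^2}{\sum_j\mu_jw(x_j)^2}=1-\epsilon'^2 .$$

Define $J$ and $\pi_j=2J\mu_jx_j^2$ by requiring $\sum_j\pi_j=1$. Let $\Gamma(\theta)$ be diagonal, with $n_j=\lfloor\pi_jN/2\rfloor$ entries $x_j+\theta$ and $n_j$ entries $x_j-\theta$. The remaining $O(1)$ entries equal $x_1$; the corresponding observations can be counted as randomization. On a small interval $\Theta$ around zero, (B1)–(B4) hold and $\mathcal I_n/N\to\sum_j\pi_j/(2x_j^2)=J$.

Let $Y_j^\pm$ be the sums of squares in the two blocks belonging to $x_j$. Their contribution to $y^\top\Gamma(\theta)^ky$ is
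$$\sum_j\{(x_j+\theta)^kY_j^++(x_j-\theta)^kY_j^-\}.$$
The polynomial $(x+\theta)^k-(x-\theta)^k$ has degree at most $k-1$ in $x$. By (F5), every $l$-step estimator is thus a randomized function of the sums $Y_j^++Y_j^-$ and the contrasts
$$\sum_jx_j^i(Y_j^+-Y_j^-),\qquad0\le i\le2l-2 .$$

Under $\theta=h/\sqrt N$, the independent variables $(Y_j^\pm-n_jx_j)/\sqrt N$ converge to $N(\pm h\pi_j/2,\pi_jx_j^2)$. The convergence is in total variation, by Stirling's formula for their gamma densities and Scheffé's lemma. In the limit, the sums are ancillary and independent of the differences, which are independent $N(h\pi_j,2\pi_jx_j^2)$ variables. The available statistics therefore converge in total variation to a Gaussian shift experiment with information
$$J^*=\sup_{\deg r\le2l-2}\frac{\{\sum_j\pi_jr(x_j)\}^2}{2\sum_j\pi_jx_j^2r(x_j)^2}=J(1-\epsilon'^2).$$

Give $h$ the prior $N(0,v)$, and use the loss $\min\{J(\hat h-h)^2,M_0\}$ with $M_0\le M$. In the limit experiment the posterior is normal with variance $(J^*+1/v)^{-1}$. Its mean is a Bayes rule, since the loss is symmetric and nondecreasing in the absolute error. Bound the supremum in (5) from below by the prior integral over $|h|\le M$. Total variation convergence and dominated convergence show that its lower limit is at least
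$$\mathbb E\min\{JZ^2/(J^*+1/v),M_0\}-M_0\Pr(|h|>M),\qquad Z\sim N(0,1).$$
Letting $M\to\infty$, and then $v,M_0\to\infty$, gives $J/J^*=1/(1-\epsilon'^2)$. ∎

### A.5 Proof of Theorem 5

Write $y-X\tilde\beta=\Gamma_0^{1/2}(\xi+\sum_jc_jb_j)$, where the $b_j$ form a deterministic orthonormal basis of the range of $\Gamma_0^{-1/2}X$ and $c_j=O_p(1)$. By (8), the resulting change $\Delta$ in $\ell_w$ satisfies
$$\partial_u\Delta=\sum_jc_jb_j^\top P_u\xi+\tfrac12\sum_{j,k}c_jc_kb_j^\top P_ub_k .$$
Lemma 2 and (7) give $\|P_u\|\le C\delta_n^{1/2}|u|_n$ on $\Theta$. Apply Lemma 3 to each of the finitely many processes multiplying $c_j$ or $c_jc_k$. This yields $\|\Delta\|_*=O_p(\delta_n^{1/2})$.

Hence (9), with $\|Z\|_*+\|\Delta\|_*$ in place of $\|Z\|_*$, and (11) hold for $\ell_w+\Delta$ with the same $U_n$. The conclusions of Lemma 4 follow. The bound on (12) is also unchanged, because $\|\xi+\sum_jc_jb_j\|^2=O_p(N)$. ∎

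### A.6 Comparison of the assumptions

Let $\nu_i$ be the eigenvalues of $\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}$. Under (B1) they lie in $[1/C,C]$, by (7). Thus
$$D_n(\theta)=\tfrac12\sum_i(\nu_i^{-1}-1+\log\nu_i)\asymp\|\Gamma_0^{-1/2}(\Gamma-\Gamma_0)\Gamma_0^{-1/2}\|_F^2 .\tag{16}$$

Assumptions (A1), (A2) and (A4) of Liu et al. (2022) give two continuous derivatives, bound the spectral norms of $\Gamma$ and of the first two derivatives of $\Gamma^{-1}$, and give $\mathcal I_n\asymp N$. We read the bounds as uniform near $\theta_0$. The identities
$$H_u=-\Gamma^{1/2}(\partial_u\Gamma^{-1})\Gamma^{1/2},\qquad H_{uv}=H_uH_v+H_vH_u-\Gamma^{1/2}(\partial_u\partial_v\Gamma^{-1})\Gamma^{1/2},$$
together with $\|\cdot\|_F\le\sqrt N\|\cdot\|$, then give (B1) and (B2).

For $v=\theta-\theta_0$, Taylor's formula bounds the Frobenius norm in (16) from below by $\sqrt2|v|_n-C\sqrt N\|v\|^2$. This is at least $|v|_n$ on a sufficiently small fixed ball, which gives (B3) there. ∎
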